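# When do conditional mean estimates preserve edges? A small-noise Mumford–Shah limit for Cauchy priors and $p$-variation priors with $p<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian recovery of an image with grey values in $[0,1]$ on a grid of $n^d$ pixels, $d\ge2$, is studied. The prior is a nearest-neighbour difference prior from a class of Gaussian scale mixtures containing the Cauchy prior and the $p$-variation priors with $0<p<1$. The noise level $\sigma$ tends to zero as the grid is refined, in the range $n^{d-1}\ll\sigma^{-2}\le n^{d-c}$, and the prior is scaled accordingly. The main result is a large deviation principle whose rate function is an anisotropic functional of Mumford–Shah type. Consequently the posterior concentrates on the minimizers of the corresponding regularized problem, and the conditional mean estimates converge whenever the minimizer is unique. At an explicit critical relation between $n$ and $\sigma$, the limit can have both a Dirichlet term and an edge term. The Dirichlet term is determined by the fluctuations of the prior. For $p$-variation priors it is invisible to maximum a posteriori estimates, which accumulate at pure jump functions.

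## 1. Introduction

Suppose that an image $u$ is observed through

$$m=Au+\sigma\varepsilon, \tag{1.1}$$

where $\varepsilon$ is standard Gaussian noise. On a grid of $n^d$ pixels, a prior distribution and Bayes' formula give a posterior distribution. Its mode is the maximum a posteriori (MAP) estimate and its mean is the conditional mean (CM) estimate. We ask whether the CM estimate can keep sharp edges as $n\to\infty$.

Lassas and Siltanen [17] examined the $p$-variation priors, $1\le p\le2$, in one dimension and at a fixed noise level. They showed that the scaling which gives a nontrivial limit prior gives a Gaussian one, so that the CM estimate loses its edges. The MAP estimate needs a different scaling. They asked for priors that preserve edges under refinement. Later proposals include Besov priors [16], one-dimensional hierarchical priors whose MAP estimates approximate Mumford–Shah minimizers [10], and Cauchy difference priors [18, 25]. The $p$-variation priors with $p<1$ are also widely used [15]. For the last two families in dimension $d\ge2$, we know of no earlier theorem identifying a limit of CM estimates that has edges.

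We consider priors with density proportional to

$$\exp\Big(-\sum_{x\sim y}V\big(H_n(u(x)-u(y))\big)\Big),\qquad 0\le u\le1 .$$

The main examples are $V(t)=|t|^p$ with $0<p<1$, and the Cauchy potential $V(t)=\log(1+t^2)$, to which we assign $p=0$. Let $d\ge2$ and let $\sigma=\sigma_n$ tend to zero. We assume the growth conditions (3.1) and the existence of the limits

$$\lambda=\lim\sigma_n^2n^{d-2}H_n^2\in(0,\infty],\qquad \beta=\lim\sigma_n^2n^{d-1}V(H_n)\in(0,\infty].$$

Our main theorems, 5.1 and 5.2, show that the posterior concentrates on the $[0,1]$-valued minimizers of the Mumford–Shah type [20] functional

$$\frac12\|Au-m\|^2+\frac{a\lambda}2\int|\nabla u|^2\,dx+\beta\int_{J_u}|[u]|^p\,|\nu_u|_1\,d\mathcal H^{d-1}. \tag{1.2}$$

Here $J_u$ is the jump set, $[u]$ the jump, $\nu_u$ the normal, and $a=a(V,d)\in(0,\infty)$ a homogenized constant. If the minimizer is unique, the CM estimates converge to it.

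Both weights can be finite exactly when

$$\sigma_n^{-2}\asymp s_n^*:=\begin{cases}n^{d-1+p/(2-p)},&0<p<1,\\ n^{d-1}\log n,&p=0.\end{cases} \tag{1.3}$$

Then (1.2) allows smooth regions separated by jumps whose positions depend on the data. If the grid is finer, so that $\sigma_n^{-2}\ll s_n^*$, our assumptions force $\beta=\infty$. Edges are then lost, and for finite $\lambda$ one obtains Tikhonov regularization, as in [17]. Thus the Gaussian smoothing found in [17] is one of the two terms of a Mumford–Shah functional. Letting the noise vanish is unavoidable: with fixed noise and finitely many linear measurements, no priors on $[0,1]$-valued images give limiting CM estimates with freely located edges (Proposition 3.1).

The functional (1.2) is not the limit of the discrete energies. For $V=|t|^p$ those energies converge to a functional that is finite only on pure jump functions (Theorem 4.1). For smooth potentials, deterministic Mumford–Shah limits [7, 19] have the Dirichlet coefficient $V''(0)$. For the Cauchy prior we have instead $a\le2-1/d<V''(0)$.

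Several earlier results are close to ours. The competition between Gaussian behaviour and one large jump, at height $n^{1/(2-p)}$, is classical for sums of independent variables [21]. Cracks in one-dimensional chains at positive temperature are analysed in [11]. In higher dimensions, Kotecký and Luckhaus [14] proved volume-order large deviations for gradient models of elasticity. Runa [22] proved integral representation theorems in $SBV$ for Hamiltonians containing surface terms. A joint small-noise and fine-grid limit for Gaussian priors on the circle is treated in [12].

We use the representation of Gaussian mixtures by random conductances [3, 4], and its monotonicity as in [5, 23]. That representation and its extensions give Gaussian limits of typical fluctuations [2, 4, 6], and [2] also uses percolation estimates for the conductances. Here we must control the exponentially unlikely conductances that form edges. We need their exact cost, and we must allow for the possible coexistence of several Gibbs states [3].

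Section 2 defines the posterior. Section 3 introduces the scaling and the limit functional. Section 4 treats MAP estimates, Section 5 contains the main theorems and their proofs, and Section 6 discusses their scope.

## 2. The posterior distribution

Throughout, $d\ge2$ and $D=(0,1)^d$.

**Definition 2.1 (Spaces $Y$ and $Y_n$).** Let $Y=\{u\in L^2(D):0\le u\le1\}$, with the $L^2$ metric. Let $\Lambda=\{0,\dots,n-1\}^d$ and $Y_n=[0,1]^\Lambda$. We regard $Y_n$ as the set of functions in $Y$ that are constant on the pixels $(x+[0,1)^d)/n$. A *bond* is a pair $b=(x,x+e_i)$, and $\nabla_bu=u(x+e_i)-u(x)$.

On $Y$, convergence in $L^1$ and in $L^2$ are equivalent.

**Definition 2.2 (Difference priors).** Let

$$e^{-V(t)}=\int_{(0,\infty)}e^{-\kappa t^2/2}\rho(d\kappa) \tag{2.1}$$

for a probability measure $\rho$. We say that $V$ has *type* $p\in(0,1)$ if $V(t)/t^p\to\gamma\in(0,\infty)$ as $t\to\infty$. It has *type* $0$ if $V(t)/\log t\to\gamma\in[2,\infty)$. Given $H_n>0$, the prior is the probability measure

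$$\pi_n(du)\propto\exp\Big(-\sum_{b\subset\Lambda}V(H_n\nabla_bu)\Big)\,du\qquad\text{on }Y_n .$$

Such a $V$ is even, nonnegative and increasing in $|t|$. For $V=|t|^p$, the measure $\rho$ is a positive stable law. For the Student potentials $V=\frac\gamma2\log(1+t^2)$ it is a gamma law, and $\gamma=2$ is the Cauchy case.

**Definition 2.3 (Posterior distribution).** Let $\sigma_n>0$ and $s_n=\sigma_n^{-2}$. Let $\Phi_n:Y\to\mathbb R$ be continuous functions converging uniformly to a bounded function $\Phi$. The posterior is

$$\pi_n^{\rm post}(du)\propto e^{-s_n\Phi_n(u)}\pi_n(du).$$

Its mean is $u_n^{\rm CM}$, and $u_n^{\rm MAP}$ denotes any maximizer of its density.

Model (1.1) corresponds to $\Phi_n(u)=\frac12\|Au-m_n\|^2$, with $A:L^2(D)\to\mathbb R^N$ bounded and linear and with data $m_n\to m$. The definition also covers bounded continuous nonlinear forward maps. It covers compact operators into a Hilbert space observed through more and more coordinates, provided the data converge.

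## 3. Discretization and noise level

We first explain why $\sigma_n$ must tend to zero.

**Proposition 3.1.** *Fix $\sigma>0$ and a bounded linear $A:L^2(D)\to\mathbb R^N$. Take any sequence of priors on $Y$, and suppose that for every $m\in\mathbb R^N$ the CM estimates for (1.1) converge weakly to some $\bar u(m)$. Then there is a Lebesgue null set, independent of $m$, that contains the jump set of every $\bar u(m)$.*

**Proof.** For $\psi\in L^2(D)$, the gradient of $m\mapsto\langle\psi,u_n^{\rm CM}\rangle$ is $\sigma^{-2}$ times the posterior covariance of $\langle\psi,u\rangle$ and $Au$. Its norm is at most $\sigma^{-2}\|A\|\|\psi\|_{L^1}$. Hence $m\mapsto\bar u(m)$ is Lipschitz into $L^\infty(D)$. At almost every point, all $\bar u(m)$ with $m\in\mathbb Q^N$ have an approximate limit. By uniform approximation, every $\bar u(m)$ has one there. **Q.E.D.**

By Fubini's theorem, almost every translate of a given hypersurface meets this null set in zero area.

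**Definition 3.2 (Admissible scaling).** The sequences $s_n,H_n$ are *admissible* if, for some $c_0>0$ and all large $n$,

$$s_n/n^{d-1}\to\infty,\qquad s_n\le n^{d-c_0},\qquad H_n\le n^{1/c_0}, \tag{3.1}$$

and

$$\frac{n^{d-2}H_n^2}{s_n}\to\lambda\in(0,\infty],\qquad \frac{n^{d-1}V(H_n)}{s_n}\to\beta\in(0,\infty]. \tag{3.2}$$

In particular $H_n^2/n\to\infty$. Solving (3.2) with $\lambda,\beta<\infty$ gives (1.3), with $H_n\asymp n^{1/(2-p)}$ for $p>0$ and $H_n\asymp(n\log n)^{1/2}$ for $p=0$. These choices satisfy (3.1). From now on we write $H=H_n$, and $c,C$ denote positive constants independent of $n$.

We use the space $SBV$ as in [1]. In particular, $\nabla u$ is the absolutely continuous part of the derivative.

**Definition 3.3 (Limit functional).** For $u\in Y\cap SBV(D)$ put

$$\mathcal S_p(u)=\int_{J_u}|[u]|^p|\nu_u|_1\,d\mathcal H^{d-1},\qquad I_{\lambda,\beta}(u)=\frac\lambda2\int_D|\nabla u|^2dx+\beta\,\mathcal S_p(u),$$

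where $|\nu|_1=\sum_i|\nu_i|$ and $\infty\cdot0=0$. Set $I_{\lambda,\beta}=\infty$ elsewhere on $Y$.

By Ambrosio's theorems [1, Theorems 4.7 and 4.8] and slicing, $I_{\lambda,\beta}$ has compact sublevel sets. Along sequences of bounded energy, each of its two terms is lower semicontinuous, also when restricted to an open subset of $D$.

Call a function *piecewise affine* if it is affine on each cell of a finite polyhedral partition of $D$. It may be discontinuous. We use the following result.

**Theorem 3.4** (Conti, Focardi and Iurlano [8, Theorem 1.1, Corollaries 2.1 and 2.2]). *Let $0\le p<1$ and $u\in SBV(D)$, with $\nabla u\in L^2$ and $\mathcal S_p(u)<\infty$. There are piecewise affine $u_j\to u$ in $L^1$ with $\nabla u_j\to\nabla u$ in $L^2$ and $\mathcal S_p(u_j)\to\mathcal S_p(u)$. One can take $\nabla u_j=0$ if $\nabla u=0$, and $u_j\in H^1$ if $u\in H^1$.*

If $I_{\lambda,\beta}(u)<\infty$, we may truncate the $u_j$ and contract them slightly towards $1/2$. Then each takes values in a compact subset of $(0,1)$, and $\limsup I_{\lambda,\beta}(u_j)\le I_{\lambda,\beta}(u)$.

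We sample a piecewise affine $u$ by $u_n(x)=u((x+\omega)/n)$, with a generic $\omega\in(0,1)^d$. Let $B_n$ be the set of bonds whose sampling segments cross a face on which $u$ jumps. Then $|\nabla_bu_n|\le\|\nabla u\|_\infty/n$ for $b\notin B_n$. Counting the lattice lines that cross each face gives, for $r\ge0$,

$$n^{1-d}\sum_{b\in B_n}(|\nabla_bu_n|+r)^p\to\int_{J_u}(|[u]|+r)^p|\nu_u|_1\,d\mathcal H^{d-1}. \tag{3.3}$$

We also need a form of the standard slicing argument.

**Lemma 3.5.** *Let $0<q<1$ and $w_n\in Y$. For each $i=1,\dots,d$, suppose that $w_n^i-w_n\to0$ in $L^1(D)$, where $w_n^i$ is piecewise affine on almost every line parallel to $e_i$. Let $g_n^i$ be its slope along these lines. Let $J_n^i$ be the integral over the lines of $\sum|\text{jump}|^q$. Assume that $\|g_n^i\|_{L^{3/2}}$ and $J_n^i$ are bounded. Then along a subsequence $w_n\to u\in Y\cap SBV(D)$, $g_n^i\rightharpoonup(\nabla u)_i$, and*

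$$\mathcal S_q(u)\le\liminf\sum_iJ_n^i .$$

**Proof.** The derivative of $w_n^i$ in direction $e_i$ is a measure of bounded mass, apart from jumps larger than $1$. These can be excluded for this purpose by truncating $w_n^i$ to $[0,1]$. So translation by $he_i$ changes $w_n$ by at most $C|h|+o(1)$ in $L^1$. Hence a subsequence converges to some $u\in BV(D)$. We may assume that $w_n^i\to u$ in $L^1$ on almost every line.

For bounded $\zeta$ and $\epsilon,\epsilon'>0$, consider on each line the functional

$$\int\big(\zeta w'+\epsilon|w'|^{3/2}\big)+\epsilon'\sum|\text{jump}|^q,$$

extended by $\infty$ outside $SBV$. It is bounded below, and it is lower semicontinuous by Ambrosio's theorems in dimension one. Integrate over the lines using Fatou's lemma. Almost all slices of $u$ are then in $SBV$, so $u\in SBV(D)$, and their slopes and jumps are those of $u$ [1, Section 3.11].

Taking $\zeta=0$, $\epsilon'=1$ and $\epsilon\to0$ gives $\int_{J_u}|[u]|^q|\nu_i|\le\liminf J_n^i$. Taking $\epsilon=\epsilon'\to0$ with $\pm\zeta$ gives the weak convergence. **Q.E.D.**

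## 4. Convergence of MAP estimates

The following result is a standard $\Gamma$-convergence argument. We include it for comparison with Section 5.

**Theorem 4.1.** *Let $V(t)=|t|^p$ with $0<p<1$, and let the scaling be admissible. Every sequence of MAP estimates is precompact in $Y$, and its accumulation points minimize $\Phi+I_{\infty,\beta}$. In particular they satisfy $\nabla u=0$ almost everywhere.*

**Proof.** The MAP estimates minimize $\Phi_n(u)+\beta_nn^{1-d}\sum_b|\nabla_bu|^p$, where $\beta_n\to\beta$. Comparison with a constant image bounds the second term. Lemma 3.5 with $w_n^i=w_n=u_n^{\rm MAP}$ and $q=p$ gives precompactness. It also shows that, along a subsequence converging to $u$, the lower limit of the minimum values is at least $\Phi(u)+I_{\infty,\beta}(u)$. By Theorem 3.4 and (3.3), their upper limit is at most $\inf(\Phi+I_{\infty,\beta})$. **Q.E.D.**

## 5. Convergence of CM estimates

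**Theorem 5.1.** *Let $d\ge2$ and let $V$ have type $p\in[0,1)$. There is a constant $a=a(V,d)\in(0,\infty)$, given by (5.4), with the following property. For every admissible scaling, every open $\mathcal O\subset Y$ and every closed $\mathcal C\subset Y$,*

$$\liminf_{n\to\infty}\frac{\log\pi_n(\mathcal O)}{s_n}\ge-\inf_{\mathcal O}I_{a\lambda,\beta},\qquad \limsup_{n\to\infty}\frac{\log\pi_n(\mathcal C)}{s_n}\le-\inf_{\mathcal C}I_{a\lambda,\beta}.$$

**Theorem 5.2.** *Under the same assumptions, the set $\mathcal U$ of minimizers of $\Phi+I_{a\lambda,\beta}$ on $Y$ is nonempty and compact. For each $r>0$ there is $c>0$ such that, for large $n$,*

$$\pi_n^{\rm post}\{u:\operatorname{dist}(u,\mathcal U)\ge r\}\le e^{-cs_n}.$$

*The CM estimates are precompact in $L^2(D)$, and their accumulation points lie in the closed convex hull of $\mathcal U$. If $\mathcal U=\{u_*\}$, then $u_n^{\rm CM}\to u_*$.*

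For injective measurements, the limit is generically unique and recovers the edges of the true image.

**Proposition 5.3.** *Let $\Phi(u)=\frac12\|Au-m\|^2$, where $A$ is an injective bounded linear map from $L^2(D)$ into a separable Hilbert space.*

*(i) For given $\lambda,\beta$, the set $\mathcal U$ is a single point for all $m$ in a dense $G_\delta$ set.*

*(ii) Let $I_{1,1}(u^\dagger)<\infty$. Let $u_\epsilon\in\mathcal U$ correspond to $\lambda=\beta=\epsilon$ and to data with $\|m_\epsilon-Au^\dagger\|^2=o(\epsilon)$. As $\epsilon\to0$, we have $u_\epsilon\to u^\dagger$, and the edge measures $|[u_\epsilon]|^p|\nu_{u_\epsilon}|_1\mathcal H^{d-1}|_{J_{u_\epsilon}}$ converge weakly to that of $u^\dagger$.*

Theorem 5.1 is proved in Sections 5.1–5.5, and the other two statements in Section 5.6.

### 5.1. Random conductances

Let $G$ be a finite connected subgraph of $\mathbb Z^d$ with a root $o$. Write $\mathcal E_\kappa(\phi)=\sum_{b\in G}\kappa_b(\nabla_b\phi)^2$ and define

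$$P_G(d\phi,d\kappa)=\frac1{Z(G)}e^{-\mathcal E_\kappa(\phi)/2}\prod_{x\ne o}d\phi(x)\prod_{b\in G}\rho(d\kappa_b),\qquad\phi(o)=0 .$$

Here $Z(G)<\infty$ because $e^{-V}$ is bounded and integrable. The density of $\phi$ is proportional to $\exp(-\sum V(\nabla_b\phi))$. Given $\kappa$, the field $\phi$ is centred Gaussian, and the variance of $\phi(x)-\phi(y)$ is the effective resistance between $x$ and $y$. Let $\mu_G$ be the law of $\kappa$.

Write $P=P_\Lambda$, with $o=(1,\dots,1)$, and put

$$\tilde\pi_n(\mathcal B)=\int_0^1P\big(z+\phi/H\in\mathcal B\cap Y_n\big)\,dz .$$

Then $\pi_n=\tilde\pi_n/\tilde\pi_n(Y)$ and $\tilde\pi_n(Y)\le1$. It suffices to prove Theorem 5.1 for $\tilde\pi_n$, since its lower bound gives $\log\tilde\pi_n(Y)=o(s_n)$.

Let $\rho_-$ be the probability measure proportional to $\kappa^{-1/2}\rho(d\kappa)$. By (2.1),

$$\int\kappa^{-r}d\rho_-=C_r\int|t|^{2r}e^{-V(t)}dt. \tag{5.1}$$

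This is finite for $0\le r<1/2$, and for all $r\ge0$ if $p>0$. We write $\preceq$ for stochastic order and $\tau_x$ for lattice shifts.

**Lemma 5.4.** *(i) We have $\rho_-^{\otimes}\preceq\mu_G\preceq\rho^{\otimes}$.*

*(ii) If $G_1,\dots,G_k$ are connected subgraphs of $G$ without common bonds, then $\bigotimes_j\mu_{G_j}\preceq\mu_G$ on their bonds.*

*(iii) As boxes $G$ exhaust $\mathbb Z^d$, the measures $\mu_G$ increase to a measure $\mu$. It satisfies (i), is invariant under all lattice symmetries, and is ergodic under shifts.*

**Proof.** The density of $\mu_G$ with respect to $\rho^\otimes$ is proportional to $(\det\mathcal E_\kappa)^{-1/2}$. By the matrix-tree theorem, the law of $\kappa_b$ given the other conductances is proportional to $(\kappa+C_b)^{-1/2}\rho(d\kappa)$. Here $C_b\ge0$ is the effective conductance between the ends of $b$ in $G\setminus b$.

These laws increase with $C_b$ in likelihood ratio order, from $\rho_-$ to $\rho$. Also $C_b$ increases with the graph and with the other conductances. Monotonically coupled Gibbs samplers therefore give (i) and (ii).

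The limit in (iii) exists by monotonicity and tightness. It does not depend on the exhaustion, so it is invariant. Let $h\ge0$ be bounded, continuous, local and decreasing. By (ii), $\limsup_{|x|\to\infty}\mu(h\cdot h\circ\tau_x)\le\mu_G(h)^2$ for every large box $G$. The right side tends to $\mu(h)^2$. Thus spatial averages of $h$ converge to $\mu(h)$ in $L^2(\mu)$. Such functions span a dense subspace, which proves ergodicity. **Q.E.D.**

Small conductances can often be bypassed, as in [9]. Join the ends of $b$ by three disjoint paths: $b$ itself, and the detours around two opposite unit squares containing $b$. Let $\hat\kappa_b$ be the largest of the three minimal conductances on these paths. For every function $v$,

$$\hat\kappa_b(\nabla_bv)^2\le3\sum_{b'\text{ on the paths}}\kappa_{b'}(\nabla_{b'}v)^2. \tag{5.2}$$

By Lemma 5.4(i) and (5.1) with $r=0.45$, the probability of $\hat\kappa_b<\epsilon$ is at most $C\epsilon^{1.35}$. Hence

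$$\mathbb E\,\hat\kappa_b^{-5/4}\le C \tag{5.3}$$

under $\mu$, and under $\mu_G$ whenever $G$ contains the paths.

To handle large conductances, fix $K$ with $\rho((K,\infty))$ small. Let $C_x$ be the cluster of $x$ formed by bonds with $\kappa_b>K$. By Lemma 5.4(i), $|C_x|$ has an exponential tail under $\mu$.

Let $\mathcal F_\xi$ be the set of fields $F\in L^1(\mu)^d$ with mean $\xi$ that are curl free:

$$F_i+F_j\circ\tau_{e_i}=F_j+F_i\circ\tau_{e_j}.$$

**Lemma 5.5.** *There is $a\in(0,\infty)$ such that, for all $\xi\in\mathbb R^d$,*

$$\inf_{F\in\mathcal F_\xi}\ \sum_i\mathbb E_\mu\big[\kappa_{(0,e_i)}F_i^2\big]=a|\xi|^2. \tag{5.4}$$

**Proof.** Let $x^\flat$ be the lexicographically first point of $C_x$. The gradient of $x\mapsto\xi\cdot x^\flat$ is stationary, has mean $\xi$ and all moments, and vanishes where $\kappa_b>K$. So the infimum is finite. By (5.2), (5.3) and the Cauchy–Schwarz inequality, it is at least $c|\xi|^2$. It is a quadratic form in $\xi$, being the infimum of a quadratic form over the fibres of a linear map. Lattice symmetry makes it a multiple of $|\xi|^2$. **Q.E.D.**

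**Remark.** For $V=\frac\gamma2\log(1+t^2)$, the conditional mean of $\kappa_b(1+(\nabla_b\phi)^2)$ given $\phi$ is $\gamma$. Also $\mathbb E\,\mathcal E_\kappa(\phi)=n^d-1$. Averaging over the bonds and letting $n\to\infty$ gives $\mathbb E_\mu\kappa_b=\gamma-1/d$. The constant field in (5.4) now yields $a\le\gamma-1/d<V''(0)$.

### 5.2. The lower bound

**Lemma 5.6.** *For each $r>0$, $\ s_n^{-1}\log P(\max|\phi|\le rH\mid\kappa)\to0$ in probability.*

**Proof.** Let $R(x)$ be the effective resistance between $o$ and $x$. By Šidák's inequality [24], the conditional probability is at least the product of the one-site probabilities. So its negative logarithm is at most

$$C_r\sum_x\min\{(R(x)/H^2)^{5/4},(R(x)/H^2)^{1/4}\}. \tag{5.5}$$

For $x\in\{1,\dots,n-2\}^d$, there is a unit flow $\theta$ from $o$ to $x$ in this cube with $\sum\theta_b^2\le C\log n$. By (5.2), $R(x)\le C\sum\theta_b^2/\hat\kappa_b$. Thus $\|R(x)\|_{L^{5/4}}\le C\log n$ by (5.3).

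Each of the other $O(n^{d-1})$ sites is joined to this cube by at most $d$ bonds. For these sites, (5.1) gives $\mathbb ER(x)^{1/4}\le C\log n$. Since $H^2\ge n$ for large $n$, the expectation of (5.5) is $o(n^{d-1})$. **Q.E.D.**

**Lemma 5.7.** *Let $u$ be piecewise affine, with $u_n$ and $B_n$ as in Section 3. For $r>0$ put*

$$M_n(\kappa)=\min\Big\{\sum_{b\notin B_n}\kappa_b(\nabla_bv)^2:\ \max|v-u_n|\le r\Big\}.$$

*Then $n^{2-d}M_n\le a\int|\nabla u|^2+r$ with $P$-probability tending to one. If $\nabla u=0$, then $M_n=0$.*

**Proof.** For the last claim take $v=u_n$. Since $M_n$ increases with $\kappa$, it suffices to prove the first claim under $\mu$.

Form clusters using only the bonds in $\Lambda$ that are not in $B_n$ and have $\kappa_b>K$. Let $x^\flat$ be a representative of the cluster of $x$, and set $h^\flat(x)=h(x^\flat)$. If $|\nabla_bh|\le C/n$ off $B_n$, then

$$|h^\flat(x)-h(x)|\le\frac{C|C_x|}n,\qquad \kappa_b(n\nabla_bh^\flat)^2\le C(|C_x|+|C_y|)^2\quad\text{for }b=(x,y)\notin B_n. \tag{5.6}$$

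With probability tending to one, $\max_{x\in\Lambda}|C_x|\le\log^2n$.

Let $D_j$ be the cells of $u$, $\xi_j$ its slopes, and $\Sigma=\bigcup\partial D_j$. Fix $0<\epsilon<r/2$. Let $\zeta_n$ be the samples of $\min\{r/2,(\operatorname{dist}(\cdot,\Sigma)-\epsilon)_+\}$, and put $h_\pm=(u_n\pm\zeta_n)^\flat$. These functions satisfy (5.6) with a constant independent of $\epsilon$.

Choose $F^j\in\mathcal F_{\xi_j}$ within $\epsilon$ of the infimum in (5.4). Let $f^j$ satisfy $n\nabla_{(x,x+e_i)}f^j=F^j_i(\tau_x\kappa)$. By the ergodic theorem, these gradients are bounded in $L^1(D)$ and converge weakly to $\xi_j$. By compactness in $BV$, we can choose the additive constant so that $f^j\to u$ in $L^1(D_j)$.

At sites sampled in $D_j$, let $v$ be the median of $h_-,f^j,h_+$. For large $n$ we have $\max|v-u_n|\le r$, and $v=h_-=h_+$ within distance $\epsilon/2$ of $\Sigma$. Among the sites of $D_j$ farther than $2\epsilon$ from $\Sigma$, all but $o(n^d)$ have $v=f^j$.

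An increment of a median is bounded by the largest of the three increments. Therefore the energy of $v$ off $B_n$ is at most the sum of the energies of the $f^j$ in their cells, plus terms (5.6) on $(C\epsilon+o(1))n^d$ bonds. The ergodic theorem and the Cauchy–Schwarz inequality give

$$n^{2-d}M_n\le a\int|\nabla u|^2+C\sqrt\epsilon+o(1).$$

Take $\epsilon$ small. **Q.E.D.**

**Proof of the lower bound in Theorem 5.1.** By Theorem 3.4, it suffices to consider a piecewise affine $u\in\mathcal O$ of finite energy, with values in a compact subset of $(0,1)$. For small $r$ and large $n$, all functions on $\Lambda$ uniformly within $3r$ of $u_n$ lie in $\mathcal O\cap Y_n$.

Let $v$ be a measurable minimizer for $M_n$, and let $\mathcal G$ be the event in Lemma 5.7. Both depend only on the conductances off $B_n$. With $\psi=H(v-v(o))$,

$$\tilde\pi_n(\mathcal O)\ge2r\,P(\mathcal G,\ \max|\phi-\psi|\le rH).$$

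Integrate out the conductances on $B_n$, which produces the factors $e^{-V(\nabla_b\phi)}$. Then replace $\phi$ by $\phi+\psi$. For $b\in B_n$ and $\max|\phi|\le rH$,

$$V(\nabla_b\phi+\nabla_b\psi)\le V(\nabla_b\phi)+V\big(H(|\nabla_bu_n|+4r)\big).$$

The cross term of the quadratic energy off $B_n$ is odd in $\phi$. Symmetrizing under $\phi\mapsto-\phi$ turns its exponential into a hyperbolic cosine, which is at least one. Hence

$$\tilde\pi_n(\mathcal O)\ge2r\exp\Big(-\frac{H^2}2\sup_{\mathcal G}M_n-\sum_{b\in B_n}V\big(H(|\nabla_bu_n|+4r)\big)\Big)P(\mathcal G,\ \max|\phi|\le rH).$$

The last probability is $e^{-o(s_n)}$ by Lemmas 5.6 and 5.7. Also $V(Ht)/V(H)\to t^p$ locally uniformly on $(0,\infty)$. Using (3.2) and (3.3), and then letting $r\to0$, we get $\liminf s_n^{-1}\log\tilde\pi_n(\mathcal O)\ge-I_{a\lambda,\beta}(u)$.

This includes infinite weights: $M_n=0$ when $\lambda=\infty$, and $B_n=\emptyset$ when $\beta=\infty$. **Q.E.D.**

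### 5.3. Typical conductances

Call a sequence of events *negligible* if $s_n^{-1}$ times the logarithm of its probability tends to $-\infty$. Distances in $\mathbb Z^d$ are taken in the maximum norm, and sites at distance one are *$*$-adjacent*. Put

$$\ell=\lceil\log^2n\rceil,\qquad k_n=\lfloor s_n(\log n)^{-3/2}\rfloor .$$

Tile $\mathbb Z^d$ by cubes of side $\ell$. The tiles in $\Lambda$ at distance at least $3\ell$ from its complement are called *blocks*, and $\Lambda^\circ$ is their union. A bond $(x,x+e_i)$ *belongs* to the block containing $x$.

A site is *weak* if one of its bonds has $\kappa_b<\delta$. For a $*$-connected cluster $\mathsf C$ of weak sites put $R_{\mathsf C}=1+\operatorname{diam}\mathsf C$. Let $R_x=R_{\mathsf C}$ for $x\in\mathsf C$, and $R_x=0$ if $x$ is not weak. By counting paths, we can fix $\delta>0$ so that, under $\rho_-^\otimes$, the event $R_x\ge k$ has probability at most $e^{-k}$ for all $k\ge1$.

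A cluster is *small* if $R_{\mathsf C}\le\ell$. A block is *cracked* if it meets a cluster that is not small. Bonds belonging to uncracked blocks are *regular*.

By Lemma 5.4(ii), we can add to the probability space conductances $\kappa^-\le\kappa$ with the following law. Inside the blocks $Q$ they are independent with laws $\mu_Q$, and on all other bonds of $\mathbb Z^d$ they vanish. We take them independent of $\phi$ given $\kappa$.

**Lemma 5.8.** *There are events, called typical, with negligible complements, on which the following hold.*

1. *At most $k_n$ blocks are cracked.*
2. *$\sum_{\mathsf C\text{ small}}R_{\mathsf C}^{7d}\le Cn^d$.*
3. *At most $n^d\ell^{-2d}$ bonds have $\kappa_b<n^{-1/2}$.*
4. *Along any sequence of typical configurations, and for each dyadic cube $U\subset D$, the empirical law of $\tau_x\kappa^-$ over $x\in nU$ converges weakly to $\mu$.*

**Proof.** For the first three claims we bound decreasing functions of $\kappa$, so we may use $\rho_-^\otimes$.

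If claim 1 fails, there are at least $ck_n$ sites at mutual distance more than $5\ell$ with $R_x>\ell$. These events are independent. So the probability is at most $(n^de^{-\ell})^{ck_n}$, which is negligible.

For the other claims, consider variables indexed by $\Lambda$, bounded by a fixed power of $\ell$, and independent at mutual distances more than $5\ell$. Split them into $O(\ell^d)$ independent families and apply Hoeffding's inequality. Their average deviates from its mean by more than a fixed negative power of $\ell$ with probability at most $\exp(-n^d/\ell^C)$. This is negligible by (3.1).

Applied to $\min(R_x,\ell)^{7d}$, this gives claim 2. Applied to the indicators of $\kappa_b<n^{-1/2}$, whose means are $O(n^{-1/5})$, it gives claim 3.

For claim 4, take a countable convergence-determining family of continuous local functions $h$ with $|h|\le1$. Enumerate the pairs $(U,h)$. Apply the same bound, with deviation $1/\ell$, to $1_{x\in nU}h(\tau_x\kappa^-)$, for those of the first $n$ pairs in which $h$ has range at most $\ell$. For each fixed pair, the mean tends to $|U|\mu(h)$ by Lemma 5.4(iii). **Q.E.D.**

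Claim 4 concerns only a lower bound for $\kappa$. For this reason we do not need uniqueness of the Gibbs state.

**Lemma 5.9.** *For typical $\kappa$ and $v\in Y_n$, there is $w\in Y_n$ with $\mathcal E_\kappa(w)\le\mathcal E_\kappa(v)$ and*

$$n^{-d}\sum_{b\text{ regular}}|\nabla_bw|^{3/2}\le C\big(n^{-d}\mathcal E_\kappa(v)\big)^{3/4}, \tag{5.7}$$

$$\|v-w\|_{L^2}^2\le C\ell^{-d}+\ell^Cn^{1/2-d}\mathcal E_\kappa(v). \tag{5.8}$$

**Proof.** Consider the small clusters $\mathsf C\subset\{1,\dots,n-2\}^d$. The *hull* of $\mathsf C$ consists of the sites that have no lattice path to infinity avoiding $\mathsf C$. Distinct clusters are not $*$-adjacent, so each lies in one component of the complement of another. Hence two hulls are either nested, or disjoint and not adjacent.

Let $\partial\mathsf C$ be the set of sites outside the hull that are $*$-adjacent to $\mathsf C$. It contains all outside neighbours of the hull, and none of its sites is weak. It is connected by nearest-neighbour bonds; this holds for any finite $*$-connected set [13, Lemma 2.23], [26].

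Let $w=v$ outside the hulls, and let $w$ be $\kappa$-harmonic inside the maximal hulls. This does not increase the energy and keeps the values in $[0,1]$.

Let $e(\mathsf C)$ be the energy of $v$ on the bonds within $\partial\mathsf C$. Their conductances are at least $\delta$, so the oscillation of $v$ on $\partial\mathsf C$ is at most $CR_{\mathsf C}^{d/2}e(\mathsf C)^{1/2}$. By the maximum principle, this bounds $|\nabla_bw|$ on the $O(R_{\mathsf C}^d)$ bonds meeting a maximal hull. Moreover $\sum e(\mathsf C)\le3^d\mathcal E_\kappa(v)$. So these bonds contribute to $\sum|\nabla_bw|^{3/2}$ at most

$$C\sum R_{\mathsf C}^{7d/4}e(\mathsf C)^{3/4}\le C\Big(\sum R_{\mathsf C}^{7d}\Big)^{1/4}\mathcal E_\kappa(v)^{3/4}.$$

On a regular bond meeting no hull, $\kappa_b\ge\delta$ and $\nabla_bw=\nabla_bv$. Hölder's inequality and claim 2 of Lemma 5.8 now give (5.7).

By claim 3, at most $Cn^d\ell^{-d}$ sites lie within $2\ell$ of a bond with $\kappa_b<n^{-1/2}$. At any other site, $|v-w|$ is bounded by the oscillation of $v$ within distance $2\ell$. The square of this oscillation is at most $\ell^Cn^{1/2}$ times the energy there. Summing gives (5.8). **Q.E.D.**

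**Lemma 5.10.** *There are $r_n\to0$ and finite sets $\mathcal N_n\subset Y_n$ with $\log|\mathcal N_n|=o(s_n)$ such that the following holds. If $\kappa$ is typical, $v\in Y_n$ and $\mathcal E_\kappa(v)\le2n^d/H^2$, then $\operatorname{dist}(v,\mathcal N_n)\le r_n$.*

**Proof.** Put $t_n=n^d/s_n$. Then $t_n\ge n^{c_0}$ and $t_n=o(n)=o(H^2)$. Choose integers $L$ with $t_n^{1/2}\ll L\ll\min(H,t_n^{2/3})$.

The function $w$ of Lemma 5.9 satisfies $\|v-w\|_{L^2}=o(1)$. Using (5.7) on regular bonds and $|\nabla_bw|\le1$ on the others, we get

$$n^{-d}\sum_{b\subset\Lambda^\circ}|\nabla_bw|\le C/H+C\ell^d/t_n=o(1/L).$$

Cover all but $o(n^d)$ sites by disjoint cubes of side $L$ in $\Lambda^\circ$. By Poincaré's inequality, $w$ is within $o(1)$ of a function that is constant on these cubes and zero elsewhere. There are at most $n^d/L^2=o(s_n)$ cubes. Round the constants to a grid whose spacing tends to zero sufficiently slowly. All estimates are uniform in $\kappa$ and $v$. **Q.E.D.**

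### 5.4. The cost of an edge

A *segment* is a set of $\ell$ consecutive collinear bonds belonging to one block. If $p=0$, call a set $\Gamma$ of bonds *allowed* if its bonds belong to at most $k_n$ blocks and it has at most one bond in each segment. If $p>0$, all sets of bonds are allowed.

Put $T=H^{(1-p)/2}$, fix $0<\eta<1$, and define

$$W(\kappa)=\sup\Big\{\sum_{b\in\Gamma}\Big((1-\eta)V(t_b)-\tfrac12\kappa_bt_b^2\Big):\ \Gamma\text{ allowed},\ T\le t_b\le H\Big\}\ge0 .$$

**Lemma 5.11.** *We have $\log\mathbb E\,e^W=o(s_n)$.*

**Proof.** *Case $p>0$.* Here $W$ is a sum of decreasing functions of single conductances, so we may use $\rho_-^\otimes$. All negative moments of $\rho$ are finite. Hölder's inequality therefore gives

$$\int e^{-\kappa t^2/2}d\rho_-\le C_\eta e^{-(1-\eta/2)V(t)}.$$

Round each $t_b$ down to an integer and bound the supremum by a sum. This gives $\mathbb Ee^W\le(1+CHe^{-cT^p})^{dn^d}\to1$.

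*Case $p=0$.* Comparison with $\rho_-^\otimes$ would now replace $\gamma$ by $\gamma-1$. We avoid this loss by showing that an allowed set disconnects very little.

Fix an allowed $\Gamma$. Each lattice line in a tile contains at most one of its bonds. From any site we can thus reach a face of the tile in direction $e_1$ or $-e_1$ without using $\Gamma$. Continuing with $e_2,\dots,e_d$, we reach a corner. So removing $\Gamma$ splits each tile into at most $2^d$ connected pieces.

For each pair of distinct pieces joined by a bond of $\Gamma$, take one such bond out of $\Gamma$. The remaining set $\Gamma'$ satisfies $|\Gamma\setminus\Gamma'|\le Ck_n$. The ends of each $b\in\Gamma'$ are joined by a path of at most $2\ell^d$ bonds outside $\Gamma'$. In particular $\Lambda\setminus\Gamma'$ is connected, and (2.1) gives

$$\mathbb E\exp\Big(-\tfrac12\sum_{\Gamma}\kappa_bt_b^2\Big)\le\frac{Z(\Lambda\setminus\Gamma')}{Z(\Lambda)}\exp\Big(-\sum_{\Gamma'}V(t_b)\Big).$$

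Restore the bonds of $\Gamma'$ one at a time. Adding $b$ to the current graph $G$ multiplies $Z$ by $\mathbb E_Ge^{-V(\nabla_b\phi)}$. By Lemma 5.4(i) and (5.1), with probability at least $1/2$ all conductances on the path for $b$ exceed $\ell^{-C}$. The conditional variance of $\nabla_b\phi$ is then bounded by a power of $\ell$. So the factor is at least $\ell^{-C}$, with a larger $C$. For $t_b\le H$ we obtain

$$\mathbb E\exp\Big(-\tfrac12\sum_\Gamma\kappa_bt_b^2\Big)\le e^{Ck_nV(H)}\prod_{b\in\Gamma}\ell^Ce^{-V(t_b)}. \tag{5.9}$$

In the definition of $W$, round each $t_b$ down to a power of two and replace $1-\eta$ by $1-\eta/2$. For large $n$ this only increases each term. There are $O(\log n)$ rounded values, and each has $V(t_b)\ge c\log n$. Also $V(H)\le C\log n$.

Now sum over the choices of blocks, of $\Gamma$, and of the rounded values. By (5.9),

$$\mathbb Ee^W\le e^{Ck_n\log n}\big(1+\ell^Cn^{-c\eta}\big)^{dk_n\ell^d}=e^{O(k_n\log n)} .$$

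Since $k_n\log n=o(s_n)$, this proves the lemma. **Q.E.D.**

### 5.5. The upper bound

Let $q=p$ if $p>0$, and let $q\in(0,1)$ be arbitrary if $p=0$. Put

$$I^{\eta,q}(u)=\frac{a\lambda}2\int|\nabla u|^2+(1-\eta)\beta\,\mathcal S_q(u)$$

on $Y\cap SBV(D)$, and $I^{\eta,q}=\infty$ elsewhere.

**Proposition 5.12.** *Suppose that, along a sequence $n\to\infty$, the conductances $\kappa=\kappa^{(n)}$ are typical, $v_n\in Y_n$, and*

$$X_n:=s_n^{-1}\big(\tfrac12H^2\mathcal E_\kappa(v_n)+W(\kappa)\big)\to X<\infty .$$

*Then a subsequence of $v_n$ converges in $Y$ to some $u$ with $I^{\eta,q}(u)\le X$.*

**Proof.** By (3.2), $\mathcal E_\kappa(v_n)\le Cn^{d-2}$. Let $w_n$ be given by Lemma 5.9. Then $w_n-v_n\to0$. Define $g_n^i(x)=n\nabla_bw_n$ if $b=(x,x+e_i)$ is regular, and $g_n^i(x)=0$ otherwise. By (5.7), $g_n$ is bounded in $L^{3/2}(D)$.

**Splitting the energy.** For a segment $S$ of a cracked block, let $j_S=|\sum_{b\in S}\nabla_bw_n|\le1$. Call $S$ *heavy* if $j_S\ge\ell^2T/H$, and *light* otherwise. Since $k_n\le Cn^{d-1}V(H)$,

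$$\sum_{S\text{ light}}j_S\le Cn^{d-1}\ell^{d+1}V(H)T/H=o(n^{d-1}). \tag{5.10}$$

Put $t_b=H|\nabla_bw_n|$. We choose an allowed set $\Gamma$ within the heavy segments so that, uniformly in heavy $S$,

$$\sum_{b\in\Gamma\cap S}V(t_b)\ge(1-o(1))V(H)\,j_S^q. \tag{5.11}$$

If $p>0$, take all bonds of $S$ with $t_b\ge T$. Their $t_b$ add up to at least $(1-1/\ell)Hj_S$. So (5.11) follows from subadditivity of $t^p$.

If $p=0$, take one bond of $S$ with the largest $t_b$. Then $t_b\ge Hj_S/\ell\ge T$, and so

$$V(t_b)\ge(1-o(1))V(H)\Big(1+\frac{\log j_S}{\log H}\Big).$$

Since $H^{-1/2}\le j_S\le1$, the last bracket is at least $j_S^{2/\log H}$. This is at least $j_S^q$ for large $n$, which proves (5.11).

No bond of $\Gamma$ is regular. The definition of $W$ and the inequality $\mathcal E_\kappa(w_n)\le\mathcal E_\kappa(v_n)$ therefore give

$$X_n\ge\frac{H^2}{2n^2s_n}\sum_{x,i}\kappa^-_{(x,x+e_i)}g_n^i(x)^2+(1-\eta-o(1))\frac{V(H)}{s_n}\sum_{S\text{ heavy}}j_S^q. \tag{5.12}$$

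**The edge term.** On each row of pixels parallel to $e_i$, define $w_n^i$ as follows. Interpolate $w_n$ linearly along regular bonds. On each segment of a cracked block, keep the initial value and make one jump at the end. Extend by constants outside $\Lambda^\circ$. Finally, remove the jumps of light segments by subtracting their cumulative sum along the row.

The cracked blocks and the boundary layer have volume $o(1)$. Together with (5.7) and (5.10), this gives $w_n^i-w_n\to0$ in $L^1$. The slope of $w_n^i$ is $g_n^i$, and its jumps are controlled by (5.12). By Lemma 3.5, along a subsequence,

$$v_n\to u\in SBV(D),\qquad g_n\rightharpoonup\nabla u,\qquad \mathcal S_q(u)\le\liminf n^{1-d}\sum_{S\text{ heavy}}j_S^q. \tag{5.13}$$

**The Dirichlet term.** Fix a dyadic cube $U$. The empirical laws of $(\tau_x\kappa^-,g_n(x))$ over $x\in nU$ are tight. Pass to a limit along a subsequence. By Lemma 5.8, its first marginal is $\mu$. Let $F$ be the conditional mean of the second coordinate given the first.

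The $L^{3/2}$ bound gives uniform integrability. So $F\in L^1(\mu)^d$, and for bounded continuous local $h$,

$$\frac1{n^d|U|}\sum_{x\in nU}h(\tau_x\kappa^-)g_n(x)\to\mathbb E_\mu[hF]. \tag{5.14}$$

Taking $h=1$ shows that the mean of $F$ is $\xi_U=|U|^{-1}\int_U\nabla u$.

The identity $g_n^i(x)+g_n^j(x+e_i)=g_n^j(x)+g_n^i(x+e_j)$ fails at only $o(n^d)$ sites. Their contribution to averages vanishes by the $L^{3/2}$ bound. Applying (5.14) to $h$ and its shifts shows that $F$ is curl free. Thus $F\in\mathcal F_{\xi_U}$.

Lower semicontinuity under weak convergence, Jensen's inequality and (5.4) now give

$$\liminf n^{-d}\sum_{x\in nU}\sum_i\kappa^-_{(x,x+e_i)}g_n^i(x)^2\ge a|U||\xi_U|^2 .$$

The argument applies to every subsequence, so this holds along the whole sequence in (5.13). Sum over the dyadic cubes of one generation and refine. The right side tends to $a\int|\nabla u|^2$.

Combining this with (3.2), (5.12) and (5.13) proves the claim. If a weight is infinite, (5.12) forces the corresponding term of $u$ to vanish. **Q.E.D.**

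**Proof of the upper bound in Theorem 5.1.** Given $\kappa$, the variable $\mathcal E_\kappa(\phi)$ is chi-squared with $n^d-1$ degrees of freedom. So the event $\mathcal E_\kappa(\phi)>2n^d$ is negligible.

Outside this event, and for typical $\kappa$, Lemma 5.10 applies to every $z+\phi/H\in\mathcal C\cap Y_n$. Such a function therefore lies in one of $e^{o(s_n)}$ deterministic closed balls $\mathcal B$ of $Y_n$ that have radius $r_n$ and meet $\mathcal C$.

For each ball, the set of $\phi$ with $z+\phi/H\in\mathcal B$ for some $z$ is compact and convex. Enclose it in the half-space determined by its point of least energy. The Gaussian tail bound shows that its probability given $\kappa$ is at most $\exp(-\frac12H^2\min_{\mathcal B}\mathcal E_\kappa)$. Up to a negligible term, it follows that

$$\tilde\pi_n(\mathcal C)\le e^{o(s_n)}\,\mathbb E[e^W]\,\exp\Big(-\inf\big\{\tfrac12H^2\mathcal E_\kappa(v)+W(\kappa)\big\}\Big).$$

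The infimum is over typical $\kappa$ and over $v\in Y_n$ within $2r_n$ of $\mathcal C$. Lemma 5.11 and Proposition 5.12 yield

$$\limsup s_n^{-1}\log\tilde\pi_n(\mathcal C)\le-\inf_{\mathcal C}I^{\eta,q}.$$

Let $\eta\downarrow0$, and also $q\downarrow0$ if $p=0$. Since $|[u]|\le1$, the functionals $I^{\eta,q}$ increase to $I_{a\lambda,\beta}$. They have compact sublevel sets, so their infima over $\mathcal C$ converge to $\inf_{\mathcal C}I_{a\lambda,\beta}$. **Q.E.D.**

### 5.6. Convergence of posterior distributions

**Proof of Theorem 5.2.** Write $I=I_{a\lambda,\beta}$. The functional $\Phi+I$ has compact sublevel sets. So its minimum $M$ is attained and $\mathcal U$ is compact. The lower bound of Theorem 5.1, applied near a minimizer, gives

$$\int e^{-s_n\Phi_n}d\pi_n\ge e^{-s_n(M+o(1))}.$$

On the closed set $\mathcal C=\{\operatorname{dist}(\cdot,\mathcal U)\ge r\}$ we have $\Phi+I\ge M+3c$ for some $c>0$. Cover $\mathcal C$ by finitely many closed subsets on which $\Phi$ oscillates by at most $c$. The upper bound of Theorem 5.1 gives

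$$\int_{\mathcal C}e^{-s_n\Phi_n}d\pi_n\le e^{-s_n(M+2c-o(1))}.$$

Dividing proves the concentration estimate. By Jensen's inequality, the distance from $u_n^{\rm CM}$ to the closed convex hull of $\mathcal U$ tends to zero. This hull is compact, and the remaining claims follow. **Q.E.D.**

**Proof of Proposition 5.3.** (i) The function

$$m\mapsto\sup_{u\in Y}\big(\langle Au,m\rangle-\tfrac12\|Au\|^2-I_{a\lambda,\beta}(u)\big)$$

is convex and Lipschitz. For each $u\in\mathcal U$, the vector $Au$ is a subgradient at $m$. By Mazur's theorem, the function is Gâteaux differentiable on a dense $G_\delta$ set. There $Au$ is unique, and hence so is $u$.

(ii) Comparison with $u^\dagger$ gives $Au_\epsilon\to Au^\dagger$ and $\limsup I_{a,1}(u_\epsilon)\le I_{a,1}(u^\dagger)$. Compactness and injectivity imply $u_\epsilon\to u^\dagger$. Both terms of $I_{a,1}$ are lower semicontinuous, so $\mathcal S_p(u_\epsilon)\to\mathcal S_p(u^\dagger)$. Convergence of the total masses, together with lower semicontinuity on open sets, gives weak convergence of the edge measures. **Q.E.D.**

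## 6. Discussion

For planar images, a finite Dirichlet weight means $H\sim\sqrt\lambda/\sigma$. The edge weight is then set by the grid:

| Potential | Edge weight $\beta$ | Critical grid size |
|---|---|---|
| $\lvert t\rvert^p$, $0<p<1$ | $\lambda^{p/2}\lim n\sigma^{2-p}$ | $n\asymp\sigma^{-(2-p)}$ |
| $\log(1+t^2)$ | $2\lim n\sigma^2\log(1/\sigma)$ | $n\asymp\sigma^{-2}/\log(1/\sigma)$ |

Every pair of positive finite weights can be obtained in this way. For these priors the discretization level therefore acts as a regularization parameter: it sets the price of an edge.

For $p$-variation priors at the critical grid size, a single choice of parameters gives limiting problems that allow edges for both MAP and CM estimates. The two problems differ. The first admits only pure jump functions, while the second also admits smooth variation between the edges.

The results do not assert discretization invariance at a fixed noise level in the sense of [17]. Proposition 3.1 shows that, for bounded images and finitely many linear measurements, this could not give CM estimates with freely located edges. Our proofs use the bound on the grey values and do not cover scalings outside Definition 3.2. The factor $|\nu|_1$ records the orientation of the grid. When (1.2) has several minimizers, we do not determine how the posterior divides its mass among them.
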